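\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MK}{\mathrm P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RLS}{R^\star_{\mathrm{LS}}}
\newcommand{\fLS}{f^\star_{\mathrm{LS}}}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sU}{\mathsf U}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\cc}{\mathfrak c}
\newcommand{\one}{\mathbf 1}

\title{Minimax rates for Inverse Entropy-regularized\\ Reinforcement Learning with unknown dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

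\begin{document}
\maketitle

\begin{abstract}
In entropy-regularized inverse reinforcement learning, the expert policy determines the reward only up to shaping. The compatible reward of least norm under the expert's stationary law is a canonical representative, but it depends on the unknown transition kernel. We estimate it from a single trajectory of length $N$ and prove an oracle inequality for general function classes, without Bellman completeness or conditions on Gram matrices. For $\beta$-H\"older models on $[0,1]^d$ with mixing time $\tau$, we show that the minimax squared error has exact order
\[
N^{-2\beta/(2\beta+d)}+(\tau/N)^{\min\{1,\,2\beta/d\}},
\]
and that a polynomial-time estimator attains it. The previous bound, $(\tau/N)^{2\beta/(2\beta+d)}\log^cN$, required the kernel and the stationary law to be known. For $k$ states and discount factor $\gamma$, the minimax error has order $(\tau+\min\{\tau,(1-\gamma)^{-1}\}^2)k/N$, up to a logarithm. The main observation is that the normal equation of the canonical reward splits along the trajectory into a forward and a backward martingale.
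\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) asks which reward makes observed behavior optimal. The answer is not unique \cite{NR}, even with entropy regularization \cite{CCS}. Belomestny, Naumov, Rubtsov and Samsonov \cite{BNRS} proposed to estimate the compatible reward $\RLS$ of smallest norm in $L_2(\rho^\star)$, where $\rho^\star$ is the stationary state--action law of the expert.

Their oracle inequality \cite[Theorem 4.5]{BNRS} concerns a population procedure. A fitted log-policy is passed through the exact projector that defines $\RLS$, and this projector involves the transition kernel $\MK$ and $\rho^\star$. For H\"older-smooth policies the squared error is at most of order $(\tau/N)^{2\beta/(2\beta+d)}\log^cN$ \cite[Theorem 4.8]{BNRS}. Their data-driven estimator \cite[Theorem 5.8]{BNRS} needs a smooth kernel and a second trajectory, and its guarantee is much weaker. For $\beta=d=1$ it yields at best $N^{-2/27}$ in place of $N^{-2/3}$; see Section~\ref{sec:smooth}. Their lower bound \cite[Theorem 4.10]{BNRS} concerns rewards with a fixed shaping function rather than $\RLS$, and does not involve $\tau$. In this paper we determine how well $\RLS$ can be estimated from the trajectory alone.

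\paragraph{Literature overview}
Finite-sample theory for regularized IRL also exists for other targets. Rewards normalized by statewise affine constraints are treated in \cite{LKB}. Fast rates for linear rewards, with access to the MDP and independent episodes, are obtained in \cite{SK}.

Our target solves a minimum-norm problem under a conditional moment restriction. Saddle-point estimators for Bellman-type problems achieve fast rates under completeness assumptions \cite{Ueh}. Without completeness, the guarantees of \cite{HJ,Ben} give squared error $N^{-1/2}$ for finite classes. Those papers allow off-policy data or general operators. We use the structure of a single path to obtain $N^{-1}$.

For well-specified regression, the mixing time can often be moved into a lower-order term \cite{ZT}; see also \cite{ZTPM}. For misspecified least squares, where the target is a projection under the stationary law, it cannot in general \cite{Bre}. The same distinction appears in policy evaluation \cite{DW}. The reward $\RLS$ is the residual of such a projection, so a mixing-free leading term needs an additional argument.

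Several of our tools are borrowed. The shift operator on the sample is used in pathwise LSTD \cite{LGM}, and multi-step methods are analyzed in \cite{DW}. Estimation by antisymmetric tests follows the pattern of \cite{BBS}, and offset inequalities come from \cite{LRS,ZT}. Forward--backward martingale decompositions go back to \cite{LZ}. Lemma~\ref{lem:sets} is a margin version of the $\epsilon$-Mnets of \cite{MR}, proved with a normalization in the spirit of \cite{Mar,For}. Rates for noiseless regression with random design, which are related to Lemma~\ref{lem:transfer}, are studied in \cite{KK}.

\paragraph{Main contributions.}
\begin{enumerate}
\item[(i)] We prove an oracle inequality for a fully data-driven estimator of $\RLS$ (Theorem~\ref{thm:oracle}). The in-sample bound needs no mixing, and the kernel may be arbitrary, including deterministic.
\item[(ii)] For H\"older models we find the minimax rate jointly in $N$ and $\tau$, with no logarithmic gap, for all $\beta$ and $d$ (Theorems~\ref{thm:holder} and~\ref{thm:lower}). Our estimator does not know $\MK$, $\rho^\star$ or $\tau$, yet its bound is smaller than the one proved in \cite{BNRS} for the population procedure.
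\item[(iii)] For finite state spaces we determine the dependence on the horizon and the mixing time (Theorem~\ref{thm:finite}).
\item[(iv)] Under the hypotheses of \cite[Theorem 5.8]{BNRS}, we remove a factor of at least $p^{16}$ from the squared policy error, where $p$ is the sieve dimension (Theorem~\ref{thm:sieve}).
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:rl} recalls the control problem. Section~\ref{sec:irl} defines the target and the estimator. Section~\ref{sec:stat} states the upper and lower bounds, and Section~\ref{sec:smooth} treats smooth kernels. All proofs are in the appendices.

\paragraph{Notation}
For $y,y'\in\mathbb R^N$, put $\langle y,y'\rangle=N^{-1}\sum_ty_ty_t'$ and $\|y\|_N^2=\langle y,y\rangle$. In these expressions a function stands for its vector of values along the trajectory. Covering numbers are denoted by $\mathcal N$. The ball $\mathcal C^\beta(K)$ consists of the functions on $[0,1]^d$ with $\beta$-H\"older norm at most $K$, using derivatives up to order $\lceil\beta\rceil-1$. Total variation distance takes values in $[0,1]$. The constants $c,C$, and those hidden in $\lesssim$, may change from line to line.

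\section{Entropy-regularized reinforcement learning}\label{sec:rl}

Let $\mathsf S\subset\mathbb R^d$ be Borel, let $\mathsf A$ be finite with $|\mathsf A|\ge2$, and let $\MK(ds'\mid s,a)$ be any Markov kernel. Fix a temperature $\lambda>0$ and a discount factor $\gamma\in(0,1)$, and write $H=(1-\gamma)^{-1}$. For a reward $R$, the soft Bellman equations and the optimal policy are
\[
Q^\star=R+\gamma\MK V^\star,\qquad V^\star(s)=\lambda\log\sum_ae^{Q^\star(s,a)/\lambda},\qquad \pi^\star(a\mid s)=e^{(Q^\star(s,a)-V^\star(s))/\lambda}.
\]

\section{Inverse Entropy-regularized Reinforcement Learning}\label{sec:irl}

We observe $Z_t=(S_t,A_t)$, $t=1,\dots,N$, where $A_t\sim\pi^\star(\cdot\mid S_t)$ and $S_{t+1}\sim\MK(\cdot\mid Z_t)$. Denote the kernel of this chain by $\MK^{\pi^\star}$. Let $\rho^\star$ be an invariant law, with state marginal $d_{\pi^\star}$. Only $\mathsf S,\mathsf A,\gamma,\lambda$ are known.

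\subsection{The canonical least-squares reward}

Let $\mathcal I:L_2(d_{\pi^\star})\to L_2(\rho^\star)$ be the embedding $\mathcal If(s,a)=f(s)$. Put $\mathcal M=\mathcal I-\gamma\MK$ and $r^\star=\lambda\log\pi^\star$. The compatible rewards are the functions $r^\star+\mathcal Mf$ \cite{CCS,BNRS}. Since $\MK$ is a contraction, $\|\mathcal Mf\|\ge(1-\gamma)\|f\|$, so $\mathcal M$ has closed range. With $\Pi$ the orthogonal projector onto this range, the target of \cite{BNRS} is
\[
\RLS=(\Id-\Pi)r^\star=r^\star+\mathcal M\fLS .
\]
More generally, for a deterministic $r\in L_2(\rho^\star)$ write
\begin{equation}\label{eq:R}
R=(\Id-\Pi)r=r+\mathcal Mf .
\end{equation}
Constants belong to the range of $\mathcal M$, so $\E_{\rho^\star}R=0$. The normal equation is $\mathcal I^*R=\gamma\MK^*R$. Under stationarity,
\[
\mathcal I^*R(S_t)=\E[R(Z_t)\mid S_t],\qquad \MK^*R(S_t)=\E[R(Z_{t-1})\mid S_t].
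\]
The normal equation therefore gives
\begin{equation}\label{eq:fb}
R(Z_t)-\gamma R(Z_{t-1})=\underbrace{R(Z_t)-\mathcal I^*R(S_t)}_{\xi_t^+}-\underbrace{\gamma\{R(Z_{t-1})-\MK^*R(S_t)\}}_{\xi_t^-}.
\end{equation}
By the Markov property, $\xi_t^+$ is centered given $(Z_1,\dots,Z_{t-1},S_t)$, and $\xi_t^-$ is centered given $(Z_t,\dots,Z_N)$. Thus $\xi^+$ is a martingale difference sequence in forward time, and $\xi^-$ is one in reversed time. A function of $S_t$ is predictable in both directions.

\subsection{Reward reconstruction from one trajectory}

Let $\sU$ be the cyclic shift on $\mathbb R^N$, so that $(\sU y)_t=y_{t+1}$ with indices modulo $N$. Let $\sJ y=y-\langle y,\one\rangle\one$. For an integer $m\ge1$, set
\[
\sD=m(\Id-\gamma\sU),\qquad \sE=\frac1{16m}\sum_{k=0}^{m-1}\gamma^k\sU^{-k}.
\]
These matrices commute with $\sJ$, and
\begin{equation}\label{eq:ED}
\|\sD\|\le2m,\qquad\|\sE\|\le\tfrac1{16},\qquad \sE^\top\sD=\tfrac1{16}(\Id-\gamma^m\sU^m).
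\end{equation}
Let $\Theta$ be a set of pairs $\theta=(g,h)$. Here $g:\mathsf S\times\mathsf A\to\mathbb R$ is a candidate for $R$, and $h:\mathsf S\to\mathbb R$ is a candidate for $f/m$ up to a constant. Given a pilot estimate $\widehat r$ of $r$ and a direction $\zeta=(u,v)$, define
\begin{align*}
F(\theta;\zeta)&=\langle\sJ(u-\sE v),\,g-\widehat r-\sD h\rangle+\langle\sJ g,\sD v\rangle,\\
T(\theta,\theta')&=F\big(\tfrac12(\theta+\theta');\,\theta-\theta'\big)=-T(\theta',\theta).
\end{align*}
The first term of $F$ tests the compatibility relation, and the second tests the normal equation. The correction $\sE v$ supplies curvature in $h$, which the usual Lagrangian lacks.

\begin{algo}\label{alg}
The inputs are the trajectory, the class $\Theta$ with uniform bound $B$, and $m$.
\begin{enumerate}
\item Compute a pilot $\widehat r$ from the same trajectory.
\item Choose a measurable $(\widehat g,\widehat h)\in\Theta$ minimizing $\theta\mapsto\sup_{\theta'\in\Theta}T(\theta,\theta')$ to within $B^2/N$.
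\item Return $\widehat R=\widehat g-N^{-1}\sum_t\widehat g(Z_t)$.
\end{enumerate}
\end{algo}

For $m\ge H$, the function $T$ is a convex--concave quadratic (Lemma~\ref{lem:coercive}).

\section{Statistical guarantees}\label{sec:stat}

\subsection{A general upper bound}

The first two assumptions together form \cite[Assumption 4.2]{BNRS}.

\begin{assumption}\label{as:start}
The law $\rho_0$ of $Z_1$ satisfies $\rho_0\ll\rho^\star$ and $\mathfrak N_0=\int(d\rho_0/d\rho^\star)^2d\rho^\star<\infty$.
\end{assumption}

\begin{assumption}\label{as:mix}
For some integer $\tau\ge1$ and all $z$ and $t$, $\|(\MK^{\pi^\star})^t(z,\cdot)-\rho^\star\|_{\mathrm{TV}}\le4^{-\lfloor t/\tau\rfloor}$.
\end{assumption}

\begin{assumption}\label{as:class}
In \eqref{eq:R}, $f=mh^\circ+c_f$ for a constant $c_f$. The functions $R$ and $h^\circ$, and both components of every member of $\Theta$, are measurable and bounded by $B$. The number $\varepsilon\ge\sqrt{\log(eN)/N}$ satisfies
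\begin{equation}\label{eq:entropy}
\int_0^\varepsilon\sqrt{\log\mathcal N(Bs,\Theta,\|\cdot\|_\infty)}\,ds\le\sqrt N\varepsilon^2 .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:bound}
If the entropy in \eqref{eq:entropy} is at most $D\log(1+C/s)$ with $D\ge1$, one can take $\varepsilon^2\asymp D\log(eN)/N$. Boundedness of $h^\circ$ is automatic when $|r|,|R|\le B/4$, Assumption~\ref{as:mix} holds and $m\ge\min\{H,2\tau\}$. Indeed, $f=\sum_{k\ge0}\gamma^k\mathcal I^*(\MK^{\pi^\star})^k(R-r)$, so $|f-\E f|\le B\min\{H,4\tau/3\}\le Bm$.
\end{remark}

For $\delta\in(0,1)$, put $x=\log(e\mathfrak N_0/\delta)$, $\cc=B^2(\varepsilon^2+x/N)$, and
\[
\mathcal E=\|\widehat r-r\|_N^2+m^2\inf_{(g,h)\in\Theta}\big\{\|g-R\|_N^2+\|h-h^\circ\|_N^2\big\}+m^2\cc .
\]

\begin{theorem}\label{thm:oracle}
Let $r,R$ be as in \eqref{eq:R}, for example $r=r^\star$ and $R=\RLS$. Let Assumptions~\ref{as:start} and~\ref{as:class} hold.
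\begin{enumerate}
\item[(i)] If $m\ge H$, then $\|\widehat R-R\|_N^2\lesssim\mathcal E$ with probability at least $1-\delta$.
\item[(ii)] If Assumption~\ref{as:mix} holds and $m\ge\min\{H,2\tau\}$, then with probability at least $1-\delta$,
\[
\|\widehat R-R\|_N^2\lesssim\mathcal E,\qquad\|\widehat R-R\|_{\rho^\star}^2\lesssim\mathcal E+\tau\cc .
\]
\end{enumerate}
The constants are absolute, and the events do not depend on the choice of $\widehat r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

Part (i) does not even require ergodicity. The class $\Theta$ need not be convex, contain the truth, or be closed under any operator.

\subsection{H\"older-smooth rewards}

In this subsection $\mathsf S=[0,1]^d$, and constants depend only on $d,\beta,K,\lambda,\gamma,|\mathsf A|$.

\begin{assumption}\label{as:holder}
The functions $r^\star(\cdot,a)$ and $\RLS(\cdot,a)$, $a\in\mathsf A$, and $\fLS$ have versions in $\mathcal C^\beta(K)$.
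\end{assumption}

No further regularity is required of $\MK$ or $d_{\pi^\star}$. Theorem~\ref{thm:sieve}(ii) shows that this assumption follows from the smoothness conditions of \cite{BNRS}.

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes $I$ of side $2^{-j}$, with lower corners $s_I$. Put $J=\lfloor\log_2N/(2\beta+d)\rfloor$. For a sufficiently large constant $L$, define
\[
\mathcal B=\Big\{s\mapsto\sum_{j=0}^J2^{-j\beta}\sum_{I\in\mathcal D_j}\sum_{|\mathbf k|<\beta}b_{I,\mathbf k}\,\big(2^j(s-s_I)\big)^{\mathbf k}\one_I(s):\ |b_{I,\mathbf k}|\le L\Big\},
\]
where $\mathbf k$ ranges over multi-indices. Let $\widehat\pi_a$ minimize $N^{-1}\sum_t(\one\{A_t=a\}-g(S_t))^2$ over $g\in\mathcal B$ to within $1/N$. Run Algorithm~\ref{alg} with
\[
\widehat r(s,a)=\lambda\log\max\{\widehat\pi_a(s),e^{-K/\lambda}\},\qquad\Theta=\mathcal B^{|\mathsf A|}\times\mathcal B,\qquad m=\lceil H\rceil .
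\]
The two steps are a convex and a convex--concave quadratic problem over boxes in $O(N^{d/(2\beta+d)})$ variables. Both can be solved to the required accuracy in time polynomial in $N$.

\begin{theorem}\label{thm:holder}
Let Assumptions~\ref{as:start}, \ref{as:mix} and~\ref{as:holder} hold, and let $N\ge\tau$. With probability at least $1-\delta$,
\begin{equation}\label{eq:holder}
\|\widehat R-\RLS\|_{\rho^\star}^2\lesssim N^{-\frac{2\beta}{2\beta+d}}+\Big(\frac\tau N\Big)^{\min\{1,\,2\beta/d\}}+\frac{\tau\log(e\mathfrak N_0/\delta)}N .
\end{equation}
If only $r^\star$ is assumed smooth, the same bound holds for the population reconstruction $(\Id-\Pi)\widehat r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:holder}.\end{proof}

For fixed $\delta$ and $\mathfrak N_0$, dependence costs nothing as long as $\tau\le N^{\min\{2\beta,d\}/(2\beta+d)}$. The last assertion improves \cite[Theorem 4.8]{BNRS} in $N$ and $\tau$ under its own hypotheses. We have not optimized the constant in \eqref{eq:holder} in the remaining parameters, and the estimator uses $\beta$ and $K$.

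\subsection{Minimax lower bounds under Markov sampling}

For a family $\mathfrak M$ of models $(\MK,\pi^\star)$, each started from its stationary law, put
\[
\mathcal R_N(\mathfrak M)=\inf_{\widetilde R}\sup_{\mathfrak M}\E\|\widetilde R-\RLS\|_{\rho^\star}^2 ,
\]
where $\widetilde R$ ranges over all estimators based on $Z_1,\dots,Z_N$. Let $\mathfrak M_\beta(K,\tau)$ consist of the models on $[0,1]^d$ that satisfy Assumptions~\ref{as:mix} and~\ref{as:holder}.

\begin{theorem}\label{thm:lower}
There is $K_0=K_0(d,\beta,\lambda,\gamma,|\mathsf A|)$ such that, for $K\ge K_0$ and all $1\le\tau\le N$,
\[
\mathcal R_N(\mathfrak M_\beta(K,\tau))\asymp N^{-\frac{2\beta}{2\beta+d}}+\Big(\frac\tau N\Big)^{\min\{1,\,2\beta/d\}},
\]
with constants independent of $N$ and $\tau$.
\end{theorem}

Let $\mathfrak T(k,\tau)$, $k\ge1$, consist of the models with $k+2$ states and two actions that satisfy Assumption~\ref{as:mix} and $|r^\star|,|\RLS|\le2\lambda$.

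\begin{theorem}\label{thm:finite}
Let $\bar m=\min\{\tau,H\}$ and $N\ge k(\tau+\bar m^3)$. With absolute constants,
\[
\frac{\lambda^2(\tau+\bar m^2)k}N\lesssim\mathcal R_N(\mathfrak T(k,\tau))\lesssim\frac{\lambda^2(\tau+\bar m^2)k\log(eN)}N .
\]
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:finite}]See Appendix~\ref{app:lower}.\end{proof}

Thus both $m^2\cc$ and $\tau\cc$ are needed in Theorem~\ref{thm:oracle}(ii), up to a logarithm. On $\mathfrak T(k,\tau)$, the population bound of \cite[Theorem 4.5]{BNRS} is $O(\lambda^2\tau k\log(eN)/N)$. No data-driven estimator can attain it when $\bar m^2\gg\tau\log(eN)$.

\section{Smooth transition kernels and general policy classes}\label{sec:smooth}

We now adopt the hypotheses of \cite[Theorem 5.8]{BNRS}. Besides Assumptions~\ref{as:start} and~\ref{as:mix}, we use the following ones, with $\mathsf S=[0,1]^d$.
\begin{enumerate}
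\item[(a)] The policy class $\mathcal F$ is closed in the uniform norm, its members are bounded below by $\alpha>0$, and $\log\mathcal N(s,\mathcal F,\|\cdot\|_\infty)\le D\log(\Lambda/s)$ for $s\le\Lambda$, with $D\ge1$. The estimator $\widehat\pi$ minimizes $-N^{-1}\sum_t\log\pi(A_t\mid S_t)+\operatorname{pen}(\pi)$ over $\mathcal F$, where $\operatorname{pen}\ge0$ is lower semicontinuous.
\item[(b)] $\MK(ds'\mid s,a)=\kappa_a(s,s')d_{\pi^\star}(ds')$. The integrals $\int\|\kappa_a(\cdot,s')\|_{\mathcal C^\beta}^2d_{\pi^\star}(ds')$, for each $a$, and $\int\|\kappa_a(s,\cdot)\|_{\mathcal C^\beta}^2\rho^\star(ds,da)$ are at most $L_\kappa^2$.
\item[(c)] A $p$-dimensional space $\mathcal V_p$ of bounded functions satisfies $\inf_{v\in\mathcal V_p}\|g-v\|_\infty\le C_{\mathcal V}p^{-\beta/d}\|g\|_{\mathcal C^\beta}$ for all $g$.
\end{enumerate}
Write
\[
\mathcal K(\pi)=\E_{d_{\pi^\star}}\mathrm{KL}\big(\pi^\star(\cdot\mid S)\mid\pi(\cdot\mid S)\big),\qquad\Delta(\mathcal F)=\min_{\mathcal F}(\mathcal K+\operatorname{pen}),
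\]
and put $C_\alpha=2+\log(1/\alpha)$ and $\mathfrak D=D\log((e+\Lambda N)/\alpha)+|\mathsf A|p\log(eN)$.

\begin{theorem}\label{thm:sieve}
(i) Let these hypotheses hold, and let $N\ge2\tau$. There is a class $\Theta$, built from $\mathcal F,\mathcal V_p,L_\kappa,C_{\mathcal V}$, such that Algorithm~\ref{alg} with $\widehat r=\lambda\log\widehat\pi$ and $m=\lceil H\rceil$ satisfies, with probability at least $1-\delta$,
\[
\|\widehat R-\RLS\|_{\rho^\star}^2\le C(\gamma,L_\kappa,C_{\mathcal V})\,\lambda^2C_\alpha^2\Big[\Delta(\mathcal F)+p^{-2\beta/d}+\frac{\tau(\mathfrak D+x)}N\Big].
\]
(ii) If (b) holds and $Q^\star(\cdot,a)\in\mathcal C^\beta(K')$ for all $a$, then Assumption~\ref{as:holder} holds with $K$ depending only on $K',L_\kappa,d,\beta,\lambda,\gamma,|\mathsf A|$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sieve}.\end{proof}

In \cite[Theorem 5.8]{BNRS}, the policy error $\mathfrak E_N$ is multiplied by $\mathfrak B^{16}\lambda_{\min}^{-4}(G_\phi)\lambda_{\min}^{-4}(G_\psi)$. Here $G_\phi$ and $G_\psi$ are Gram matrices of size at least $p$ and trace at most $\mathfrak B^2$, so this factor is at least $p^8$. The square of that bound is therefore at least of order
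\[
p^{-2\beta/d}+p^{16}\mathfrak E_N^2\gtrsim(\mathfrak E_N^2)^{\beta/(\beta+8d)}.
\]
For H\"older policies, the exponent of $N$ is then at most $\frac{2\beta}{2\beta+d}\cdot\frac\beta{\beta+8d}$. Under the same smoothness conditions, Theorem~\ref{thm:holder} gives $\frac{2\beta}{2\beta+d}$. This is optimal also under (b), because the first construction in Appendix~\ref{app:lower} has $\kappa_a\equiv1$.

\appendix

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

By Cauchy--Schwarz, $\PP_{\rho_0}(E)\le(\mathfrak N_0\PP_{\rho^\star}(E))^{1/2}$ for every event $E$. In all upper bounds it therefore suffices to treat the stationary chain, and to prove the claim for each $x\ge1$ with failure probability $Ce^{-x}$. We then say that the claim holds \emph{with high probability}.

In proving Theorem~\ref{thm:oracle} we may assume $m\le N/2$. Otherwise $m^2\cc\ge B^2/2$, while $|\widehat R-R|\le3B$.

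\subsection{Concentration tools}

Consider a stationary Markov chain $(X_t)$ that, from every starting point, is within $1/4$ of stationarity in total variation after $\tau'$ steps. Paulin's Bernstein inequality and his lower bound $1/(2\tau')$ on the pseudo spectral gap \cite{Pau} give, for bounded $\phi$ and $N'\ge\tau'$,
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\frac1{N'}\sum_{t\le N'}\phi(X_t)-\E\phi\Big|\ge y\Big)\le2\exp\Big(-\frac{cN'y^2}{\tau'(\Var\phi+y\|\phi\|_\infty)}\Big).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\Phi$ be a class of functions bounded by $CB$ that has a uniform $CB\varepsilon$-net of size at most $\exp(CN\varepsilon^2)$. Let $N/2\le N'\le N$. With high probability, for all $\phi\in\Phi$, each of $\E\phi^2$ and $\frac1{N'}\sum_{t\le N'}\phi(X_t)^2$ is at most twice the other plus $C\tau'\cc$.
\end{lemma}
\begin{proof}
The claim is trivial if $N'<\tau'$. Otherwise apply \eqref{eq:bern} to $\phi^2$, using $\Var\phi^2\le CB^2\E\phi^2$. A union bound shows that on the net the two quantities differ by at most $\frac15\E\phi^2+C\tau'\cc$. Extend to $\Phi$ using $(a+b)^2\le\frac{11}{10}a^2+11b^2$.
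\end{proof}

\begin{lemma}\label{lem:offset}
Let $(\xi_t)$ be martingale differences with $|\xi_t|\le2B$. Let $w^i$ be bounded predictable sequences indexed by a metric space $(\mathsf T,\mathsf d)$, and suppose that
\[
\max_t|w_t^i-w_t^{i'}|\le B\,\mathsf d(i,i'),\qquad\int_0^\varepsilon\sqrt{\log\mathcal N(s,\mathsf T,\mathsf d)}\,ds\le\sqrt N\varepsilon^2 .
\]
For each $\eta\in(0,1]$, with high probability, $|\langle w^i,\xi\rangle|\le\eta\|w^i\|_N^2+C\cc/\eta$ for all $i\in\mathsf T$.
\end{lemma}
\begin{proof}
There is an $\varepsilon$-net of size at most $\exp(N\varepsilon^2)$. Put $y=N\varepsilon^2+x$. Hoeffding's lemma gives $\E\exp(\pm l\sum_tw_t\xi_t-2l^2B^2\sum_tw_t^2)\le1$. Take $l=\eta/(4B^2)$. Then, with high probability, every net point satisfies
\[
|\langle w,\xi\rangle|\le\frac\eta2\|w\|_N^2+\frac{4B^2y}{\eta N}.
\]
By Azuma's inequality, $i\mapsto\langle w^i,\xi\rangle$ has sub-Gaussian increments for the metric $CB^2\mathsf d/\sqrt N$. By Dudley's tail bound \cite[Theorem 8.1.6]{Ver}, its oscillation on a given $\varepsilon$-ball is at most $CB^2N^{-1/2}(\sqrt N\varepsilon^2+\varepsilon\sqrt y)\lesssim\cc$, except with probability $2e^{-y}$. Take a union bound over the balls around the net points. Finally, the net point $w$ nearest to $w^i$ satisfies $\|w\|_N^2\le2\|w^i\|_N^2+2B^2\varepsilon^2$.
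\end{proof}

We use these lemmas with the index set $(\Theta-\Theta)\times[-4B,4B]$ and a constant multiple of the uniform metric divided by $B$. This set satisfies the entropy condition with $C\varepsilon$ in place of $\varepsilon$. Indeed, the scalar coordinate is absorbed because $N\varepsilon^2\ge\log(eN)$, and the entropy integral is concave in its upper limit.

\subsection{Curvature and noise}

For $\zeta=(u,v)$, put $|\zeta|^2=\|\sJ u\|_N^2+\|\sJ v\|_N^2$ and $\mathsf q(\zeta)=F(\theta+\zeta;\zeta)-F(\theta;\zeta)$. The latter does not depend on $\theta$ or $\widehat r$.

\begin{lemma}\label{lem:coercive}
Let $c_0=1/512$. If $m\ge H$, then $\mathsf q(\zeta)\ge c_0|\zeta|^2$ for every $\zeta$, and $T$ is convex--concave. If Assumption~\ref{as:mix} holds and $2\tau\le m\le N/2$, then with high probability $\mathsf q(\zeta)\ge c_0|\zeta|^2-Cm\cc$ for all $\zeta\in\Theta-\Theta$.
\end{lemma}
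\begin{proof}
The two terms $\langle\sJ u,\sD v\rangle$ in $\mathsf q$ cancel. By \eqref{eq:ED} and the orthogonality of $\sU$,
\[
\mathsf q(\zeta)=\|\sJ u\|_N^2-\langle\sE\sJ v,\sJ u\rangle+\frac1{16}\Big\{(1-\gamma^m)\|\sJ v\|_N^2+\frac{\gamma^m}2\|v-\sU^mv\|_N^2\Big\}.
\]
The cross term is at most $\frac12\|\sJ u\|_N^2+\frac1{512}\|\sJ v\|_N^2$ in absolute value. It therefore suffices to bound the expression in braces below by $\frac1{16}\|\sJ v\|_N^2$, up to the stated error.

If $m\ge H$, this follows from $\gamma^m\le e^{-1}$. Moreover, $T(\theta,\theta')$ equals $\frac12\mathsf q(\theta)-\frac12\mathsf q(\theta')$ plus bilinear and linear terms, so it is convex--concave.

Now let $m\ge2\tau$. The operator $(\MK^{\pi^\star})^m-\E_{\rho^\star}$ has norm at most $2$ on $L_1(\rho^\star)$ and at most $1/8$ on $L_\infty(\rho^\star)$. By interpolation its norm on $L_2(\rho^\star)$ is at most $1/2$. Hence $\E(v(S_1)-v(S_{m+1}))^2\ge\Var v$. The chain $(Z_t,\dots,Z_{t+m})$ has mixing time at most $m+\tau$. Apply Lemma~\ref{lem:compare} to this chain with $N'=N-m$, and then to the functions $v-\E v$ along the original chain. This gives
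\[
\|v-\sU^mv\|_N^2\ge\tfrac14\Var v-Cm\cc\ge\tfrac18\|\sJ v\|_N^2-Cm\cc .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\theta^\circ=(R,h^\circ)$ and $\eta\in(0,1]$. With high probability, for all $\zeta\in\Theta-\Theta$ and all $\widehat r$,
\[
|F(\theta^\circ;\zeta)|\le\eta|\zeta|^2+C\eta^{-1}\big(\|\widehat r-r\|_N^2+m^2\cc\big).
\]
\end{lemma}
\begin{proof}
Put $w=\sJ(u-\sE v)$, so that $\|w\|_N\le2|\zeta|$. Then
\[
F(\theta^\circ;\zeta)=\langle w,r-\widehat r\rangle+\langle w,R-r-\sD h^\circ\rangle+\langle\sD^\top R,\sJ v\rangle .
\]
The first term is handled by Cauchy--Schwarz.

For the second term, \eqref{eq:R} gives, for $t<N$,
\[
(R-r-\sD h^\circ)_t=(1-\gamma)c_f+m\xi_t,\qquad\xi_t=\gamma\{h^\circ(S_{t+1})-\MK h^\circ(Z_t)\}.
\]
For $t=N$ the same formula holds with $S_1$ in place of $S_{N+1}$. The constant drops out because $w$ has empirical mean zero. For $m\le t<N$,
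\[
w_t=u(Z_t)-\frac1{16m}\sum_{k<m}\gamma^kv(S_{t-k})-b
\]
for some $b\in[-4B,4B]$. For fixed $(u,v,b)$ this is a function of $Z_1,\dots,Z_t$, and $\xi_t$ is centered given these variables. Apply Lemma~\ref{lem:offset}, uniformly in $(u,v,b)$, with $c\eta/m$ in place of $\eta$ and with the other coordinates set to zero. The indices $m\le t<N$ then contribute at most $c\eta\|w\|_N^2+Cm^2\cc/\eta$. The remaining $m$ indices contribute at most $Cm^2B^2/N$.

For the third term, \eqref{eq:fb} gives $(\sD^\top R)_t=m(\xi_t^+-\xi_t^-)$ for $t\ge2$, with $|\xi_t^\pm|\le2B$. Also $(\sJ v)_t=v(S_t)-b$ for some $b\in[-4B,4B]$. Apply Lemma~\ref{lem:offset} in the same way, once in forward time to $\xi^+$ and once in reversed time to $\xi^-$. The index $t=1$ contributes at most $CmB^2/N$.
\end{proof}

\subsection{Completion of the proof}

Work on the events of Lemmas~\ref{lem:coercive} and~\ref{lem:noise}, with $\eta=c_0/8$. Let $\bar\theta=(\bar g,\bar h)$ attain the infimum in $\mathcal E$ to within $\cc$. It may depend on the data, since both lemmas are uniform over $\Theta-\Theta$. By \eqref{eq:ED},
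\[
|F(\bar\theta;\zeta)-F(\theta^\circ;\zeta)|\le Cm|\zeta|\big(\|\bar g-R\|_N+\|\bar h-h^\circ\|_N\big).
\]
Hence $|F(\bar\theta;\zeta)|\le\frac{c_0}4|\zeta|^2+C\mathcal E$ on $\Theta-\Theta$. For every $\theta\in\Theta$ it follows that
\begin{equation}\label{eq:test}
T(\theta,\bar\theta)=F(\bar\theta;\theta-\bar\theta)+\tfrac12\mathsf q(\theta-\bar\theta)\ge\tfrac{c_0}4|\theta-\bar\theta|^2-C\mathcal E .
\end{equation}
By antisymmetry, $\sup_\theta T(\bar\theta,\theta)\le C\mathcal E$. The definition of $\widehat\theta=(\widehat g,\widehat h)$ then gives $T(\widehat\theta,\bar\theta)\le C\mathcal E+B^2/N$. Using \eqref{eq:test} again, we get $|\widehat\theta-\bar\theta|^2\lesssim\mathcal E$. Therefore
\[
\|\widehat R-R\|_N^2=\|\sJ(\widehat g-R)\|_N^2+\langle R,\one\rangle^2\lesssim\mathcal E+\langle R,\one\rangle^2 .
\]

It remains to bound the mean. If $m\ge H$, use $\langle R,\one\rangle=H\langle(\Id-\gamma\sU^{-1})R,\one\rangle$. Identity \eqref{eq:fb} and Azuma's inequality in both time directions give $\langle R,\one\rangle^2\lesssim H^2B^2x/N$ with high probability. If $m\ge2\tau$, then $\E R=0$, $|R|\le B$ and \eqref{eq:bern} give $\langle R,\one\rangle^2\lesssim\tau B^2x/N$. In both cases the bound is at most $Cm^2\cc$, which proves the in-sample assertions.

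The bound in $L_2(\rho^\star)$ follows from Lemma~\ref{lem:compare}, applied to the functions $g-b-R$ with $(g,h)\in\Theta$ and $|b|\le B$.\qed

\section{Proof of Theorem \ref{thm:holder}}\label{app:holder}

The term $\tau\cc$ of Theorem~\ref{thm:oracle}(ii) is too large here. We combine part (i) with a sharper comparison of norms.

Put $\epsilon_j=2^{-j\beta}$ and $n=N/\tau\ge1$. Let $\mathcal P$ be the space of polynomials of degree less than $\beta$, and let $q=\dim\mathcal P$. Let $\mathcal A$ be the class of measurable $g:[0,1]^d\to[-1,1]$ such that, for every $j\ge0$ and $I\in\mathcal D_j$, some $p\in\mathcal P$ satisfies $\sup_I|g-p|\le\epsilon_j$.

\subsection{Transfer from empirical to stationary error}

\begin{lemma}\label{lem:sets}
There is $M=M(q)\ge4$ with the following property. Let $\mu$ be a finite measure on a cube, $\mathcal P_0\subset\mathcal P$ a bounded set, and $\eta>0$. There are at most $M$ sets, each of measure at least $\eta/M$, such that every $p\in\mathcal P_0$ with $\mu(|p|>M)>\eta$ satisfies $|p|\ge2$ throughout one of them.
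\end{lemma}
\begin{proof}
Partition the unit sphere of $\mathbb R^q$ into $M_0$ Borel pieces of diameter at most $1/(4\sqrt q)$, and put $M=16qM_0$. Write $p=b^\top y$, where $y(s)\in\mathbb R^q$ lists a basis of $\mathcal P$. Choose $\sigma>0$ such that $\sigma|b|^2\le\eta/(2q)$ on $\mathcal P_0$. Let $\varphi(t)=\min\{1,(t-1)_+\}$ and $\Psi(t)=\int_0^t\varphi(u)\,du/u$. The function
\[
G\mapsto\int\Psi(|Gy|)\,d\mu+\frac\sigma2\operatorname{tr}(GG^\top)-\frac\eta q\log|\det G|
\]
tends to $+\infty$ at infinity and at singular matrices. It therefore has an invertible minimizer $G$. Put $z=Gy$ and $\omega=z/|z|$. Differentiating along $(\Id+tW)G$, for arbitrary $W$, gives
\begin{equation}\label{eq:iso}
\int\varphi(|z|)\,\omega\omega^\top d\mu+\sigma GG^\top=\frac\eta q\Id .
\end{equation}
Taking traces, $\mu(|z|\ge2)\le\int\varphi(|z|)\,d\mu\le\eta$. For each piece of the sphere, form the set where $|z|>1$ and $\omega$ lies in that piece. Keep those sets whose measure is at least $\eta/M$.

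Let $p=b^\top y=a^\top z\in\mathcal P_0$ satisfy $\mu(|p|>M)>\eta$. Some point has $|p|>M$ and $|z|<2$, so $|a|>M/2\ge1$. Put $e=a/|a|$. Since $G^\top a=b$, \eqref{eq:iso} gives
\[
\int\varphi(|z|)(e^\top\omega)^2d\mu=\frac\eta q-\frac{\sigma|b|^2}{|a|^2}\ge\frac\eta{2q}.
\]
Points with $|e^\top\omega|<1/(2\sqrt q)$ contribute at most $\eta/(4q)$ to this integral. Hence the set $\{|z|>1,\ |e^\top\omega|\ge1/(2\sqrt q)\}$ has measure at least $\eta/(4q)$, and so it meets one of the retained sets. Throughout that set, $|p|\ge|a|/(4\sqrt q)\ge2$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix $a\in\mathsf A$. Let $\mu=\rho^\star(\cdot\times\{a\})$ and $\mu_N=N^{-1}\sum_t\one\{A_t=a\}\delta_{S_t}$. Under Assumption~\ref{as:mix}, with high probability, all $g\in\mathcal A$ satisfy
\[
\mu(g^2)\le C(d,\beta)\big\{\mu_N(g^2)+n^{-\min\{1,2\beta/d\}}+x/n\big\}.
\]
\end{lemma}
\begin{proof}
By scaling and the equivalence of norms on $\mathcal P$, there is $\ell=\ell(d,\beta)\ge1$ such that every $p\in\mathcal P$ satisfies $|p|\ge\frac12\sup_I|p|$ on some dyadic subcube $\ell$ levels below $I$. For a dyadic cube $I$, let $I'$ be a subcube of least $\mu$-measure $\ell$ levels below it. Put
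\[
t_I=n\mu(I),\qquad w_I=\min\{t_I,1,1/t_{I'}\},\qquad W_j=\sum_{I\in\mathcal D_j}w_I .
\]

\emph{Step 1: a packing bound.} With $|I|$ denoting volume, we claim that
\begin{equation}\label{eq:pack}
\sum_{j\ge0}2^{-jd}W_j=\sum_I|I|\,w_I\le C .
\end{equation}
Let $\psi(t)=\min\{t,1/t\}$. Then $w_I\le\psi(t_I)+\psi(t_{I'})+\one\{t_{I'}<1\le t_I\}$.

Fix $k\in\mathbb Z$ and consider the cubes with $t_I\in[2^k,2^{k+1})$. A maximal such cube cannot contain two disjoint ones, so those inside it form a chain. The total volume of these cubes is therefore at most $2$. Summing over $k$ gives $\sum_I|I|\psi(t_I)\le12$. Since $I\mapsto I'$ is injective, also $\sum_I|I|\psi(t_{I'})\le12\cdot2^{\ell d}$.

Along the cubes containing a given point, $t_I$ is nonincreasing. So each point lies in at most $\ell$ cubes $I'$ with $t_{I'}<1\le t_I$, and the indicators contribute at most $\ell2^{\ell d}$. This proves \eqref{eq:pack}.

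\emph{Step 2: test sets within a cube.} We attach a deterministic countable family $\mathcal S_I$ of subsets to each $I\in\mathcal D_j$. If $t_I<1$, the family is empty. Otherwise $1/w_I=\max\{1,t_{I'}\}$, and we include the sets of Lemma~\ref{lem:sets} for
\[
\mu|_I,\qquad\mathcal P_0=\{p:\sup\nolimits_I|p|\le1+\epsilon_j^{-1}\},\qquad\eta_k=\frac{2^k}{nw_I}\quad(k\ge0).
\]
If $t_{I'}\ge1$, we also include all subcubes $\ell$ levels below $I$. For any fixed $c_1>0$, the inequality $e^{-t}\le1/t$ gives
\begin{equation}\label{eq:kraft}
\sum_{E\in\mathcal S_I}e^{-c_1n\mu(E)}\le Cw_I .
\end{equation}

Let $g\in\mathcal A$. Choose $p\in\mathcal P_0$ with $|g/\epsilon_j-p|\le1$ on $I$, and put
\[
X=\mu(I\cap\{|p|>M\})\ge\mu\big(I\cap\{|g|>(M+1)\epsilon_j\}\big).
\]
We claim that either $X\le w_I/n$, or some $E\in\mathcal S_I$ has $X\le2M\mu(E)$ and $|p|\ge2$ on $E$. In the latter case $|g|\ge\epsilon_j$ on $E$. If $t_I<1$, the first alternative holds. If $t_I\ge1$, there are three cases.
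\begin{itemize}
\item If $X>\eta_0$, use Lemma~\ref{lem:sets} with the $k$ for which $\eta_k<X\le2\eta_k$.
\item If $X\le\eta_0$ and $t_{I'}<1$, then $w_I=1$ and $X\le w_I/n$.
\item If $0<X\le\eta_0$ and $t_{I'}\ge1$, then $\sup_I|p|>4$. So $|p|\ge2$ on one of the included subcubes, whose measure is at least $t_{I'}/n=\eta_0\ge X$.
\end{itemize}

\emph{Step 3: a union bound.} Let $\mathcal U_j$ consist of all unions obtained by choosing at most one member of $\mathcal S_I$ for each $I\in\mathcal D_j$. By \eqref{eq:bern}, there is an absolute $c_1>0$ such that, for every measurable $U$ and $y>0$,
\[
\PP\big(\mu_N(U)<\tfrac12\mu(U)-y/n\big)\le2e^{-c_1(n\mu(U)+y)}.
\]
By \eqref{eq:kraft}, $\sum_{U\in\mathcal U_j}e^{-c_1n\mu(U)}\le\prod_{I\in\mathcal D_j}(1+Cw_I)\le e^{CW_j}$. Take $y=C(W_j+j+x)$, and sum over $U$ and $j$. Together with Step 2, this shows that with high probability, for all $j$ and all $g\in\mathcal A$,
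\begin{equation}\label{eq:level}
\mu\big(|g|>(M+1)\epsilon_j\big)\le4M\mu_N(|g|\ge\epsilon_j)+C(W_j+j+x)/n .
\end{equation}

\emph{Step 4: summation over levels.} Let $J_n=\lfloor\log_2n/d\rfloor$. Pointwise,
\[
g^2\lesssim\epsilon_{J_n}^2+\sum_{j\le J_n}\epsilon_j^2\one\{|g|>(M+1)\epsilon_j\},\qquad\sum_j\epsilon_j^2\one\{|g|\ge\epsilon_j\}\lesssim g^2 .
\]
Multiply \eqref{eq:level} by $\epsilon_j^2$ and sum over $j\le J_n$. By \eqref{eq:pack},
\[
\mu(g^2)\lesssim\mu_N(g^2)+n^{-2\beta/d}+\frac1n\Big(x+\max_{j\le J_n}2^{j(d-2\beta)}\Big).
\]
The maximum is at most $\max\{1,n^{1-2\beta/d}\}$, which proves the lemma.
\end{proof}

\subsection{Final rate}

We need three properties of $\mathcal B$.

\emph{Approximation.} For $g\in\mathcal C^\beta(K)$, let $g_j$ be its piecewise Taylor polynomial on $\mathcal D_j$, so that $\|g-g_j\|_\infty\lesssim\epsilon_j$. In the rescaled monomials, the coefficients of $g_0$ are $O(1)$ and those of $g_j-g_{j-1}$ are $O(\epsilon_j)$. Hence $g_J\in\mathcal B$ for $L$ large enough. The same applies to $\pi_a=\exp(r^\star(\cdot,a)/\lambda)$, whose H\"older norm is bounded.

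\emph{Regularity.} Truncating a member of $\mathcal B$ at level $j$ changes it by $O(\epsilon_j)$. Thus sums of a bounded number of members of $\mathcal B$ and of bounded H\"older balls lie in $C\mathcal A$.

\emph{Entropy.} For $s\le\epsilon_J$, round the level-$j$ coefficients to precision $cs2^{j-J}/\epsilon_j$. This gives
\[
\log\mathcal N(s,\mathcal B,\|\cdot\|_\infty)\lesssim\sum_{j\le J}2^{jd}\{J-j+\log(e\epsilon_J/s)\}\lesssim2^{Jd}\log(e\epsilon_J/s).
\]
Since $2^{Jd}\asymp N\epsilon_J^2$, Assumption~\ref{as:class} holds with a constant $B\ge1$, $h^\circ=\fLS/m$ and $\varepsilon=C\epsilon_J\asymp N^{-\beta/(2\beta+d)}$.

Now let $\bar\pi_a\in\mathcal B$ approximate $\pi_a$ uniformly to within $C\epsilon_J$, and put $\xi_t=\one\{A_t=a\}-\pi_a(S_t)$. The definition of $\widehat\pi_a$ gives
\[
\|\widehat\pi_a-\pi_a\|_N^2\le\|\bar\pi_a-\pi_a\|_N^2+2\langle\widehat\pi_a-\bar\pi_a,\xi\rangle+1/N .
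\]
Lemma~\ref{lem:offset} with $\eta=1/8$ yields, with high probability,
\begin{equation}\label{eq:pilot}
\|\widehat\pi_a-\pi_a\|_N^2\lesssim\varepsilon^2+x/N .
\end{equation}
Since $\pi_a\ge e^{-K/\lambda}$, we have $|\widehat r-r^\star|(\cdot,a)\le\lambda e^{K/\lambda}|\widehat\pi_a-\pi_a|$. Theorem~\ref{thm:oracle}(i) now gives $\|\widehat R-\RLS\|_N^2\lesssim\varepsilon^2+x/N$. Each function $(\widehat R-\RLS)(\cdot,a)$ belongs to $C\mathcal A$. Applying Lemma~\ref{lem:transfer} and summing over $a$ proves \eqref{eq:holder}.

For the last assertion, apply Lemma~\ref{lem:transfer} to $\widehat\pi_a-\pi_a\in C\mathcal A$. Then use \eqref{eq:pilot} and $\|\Id-\Pi\|\le1$.\qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:finite}}\label{app:lower}

\subsection{Upper bounds}

Our estimators do not depend on $\delta$, so their tail bounds can be integrated. For Theorem~\ref{thm:lower}, integrate \eqref{eq:holder}.

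For Theorem~\ref{thm:finite}, take $m=\lceil\min\{H,2\tau\}\rceil$ and let $\Theta$ consist of all pairs bounded by $B=8\lambda$. By Remark~\ref{rem:bound}, the approximation error vanishes and $\varepsilon^2\asymp k\log(eN)/N$. As the pilot, use least squares over $[0,1]^{\mathsf S}$, clipped below at $e^{-2}$ before taking logarithms. The proof of \eqref{eq:pilot} gives $\|\widehat r-r^\star\|_N^2\lesssim\lambda^2(\varepsilon^2+x/N)$. Now apply Theorem~\ref{thm:oracle}(ii).

\subsection{Lower bounds with action-independent dynamics}

We use Assouad's lemma \cite[Theorem 2.12]{Tsy} in the following form. Let models be indexed by binary vectors $\omega$ of length $k$. Suppose that the laws of neighboring vectors are within $1/2$ in total variation. Suppose also that every estimator determines a guess $\widetilde\omega$ such that its loss is at least $s$ times the Hamming distance from $\widetilde\omega$ to $\omega$. Then the minimax risk is at least $ks/4$.

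Let $\MK(\cdot\mid s,a)=(1-b)\delta_s+b\mu$ for a probability measure $\mu$. Then $d_{\pi^\star}=\mu$, and Assumption~\ref{as:mix} holds when $1-b\le4^{-1/\tau}$. The range of $\mathcal M$ consists of all square-integrable functions of the state. With $\bar r=\mathcal I^*r^\star$, we get
\[
\RLS=r^\star-\bar r,\qquad\fLS=-\frac{\bar r-\mu(\bar r)}{1-\gamma(1-b)}-H\mu(\bar r).
\]
Take $\pi^\star(a\mid s)\propto\exp(g(s)\one\{a=1\})$ with $|g|\le1$. Then $\RLS(\cdot,1)-\RLS(\cdot,2)=\lambda g$, and all action probabilities are at least $1/(e|\mathsf A|)$. For any $\widetilde R$, the function $\widetilde g=(\widetilde R(\cdot,1)-\widetilde R(\cdot,2))/\lambda$ therefore satisfies
\begin{equation}\label{eq:reduce}
\|\widetilde R-\RLS\|_{\rho^\star}^2\ge\frac{\lambda^2}{2e|\mathsf A|}\|\widetilde g-g\|_{L_2(\mu)}^2 .
\end{equation}
Both $r^\star$ and $\bar r$ are smooth functions of $g$. So $g\in\mathcal C^\beta(1)$ implies Assumption~\ref{as:holder} for $K\ge K_0$, uniformly in $b$ and $\mu$.

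For each $k$, choose rescaled smooth bumps $\phi_1,\dots,\phi_k$ with disjoint supports that avoid the origin, with peaks $\phi_i(s_i)=c_2k^{-\beta/d}$ and with $\int\phi_i^2\asymp c_2^2k^{-1-2\beta/d}$. For small $c_2$, all sums $g=\sum_i\omega_i\phi_i$, $\omega\in\{0,1\}^k$, lie in $\mathcal C^\beta(1)$. We guess $\omega_i$ by least $L_2(\mu)$ distance on the support of $\phi_i$.

\emph{The first term of Theorem~\ref{thm:lower}.} Let $b=1$, let $\mu$ be Lebesgue measure, and let $k=\lceil N^{d/(2\beta+d)}\rceil$. Neighboring laws have KL divergence at most $CN\int\phi_i^2\le Cc_2^2$, which is at most $1/2$ for small $c_2$. Pinsker's inequality, \eqref{eq:reduce} and Assouad's lemma give risk $\gtrsim k^{-2\beta/d}\asymp N^{-2\beta/(2\beta+d)}$.

\emph{The second term of Theorem~\ref{thm:lower}.} Let $n=N/\tau$, $b=1-4^{-1/\tau}\le2/\tau$ and $k\le n$. Let $\mu$ put mass $1/(8n)$ on each $s_i$ and the rest on the origin. The state sequence has the same law in all models, and it visits $s_i$ with probability at most $(1+bN)/(8n)\le3/8$. Neighboring models can be coupled to agree unless this happens. The risk is thus $\gtrsim k^{1-2\beta/d}/n$. Take $k=1$ if $2\beta\ge d$, and $k=\lfloor n\rfloor$ otherwise. This completes the proof of Theorem~\ref{thm:lower}.

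\emph{The term $\tau k/N$ of Theorem~\ref{thm:finite}.} Use the last construction on $k+2$ states, with $g(s_i)=\omega_i$. The other two states have $g=0$ and share the remaining mass. Then $|r^\star|,|\RLS|\le2\lambda$, and the risk is $\gtrsim\lambda^2k/n=\lambda^2\tau k/N$.

\subsection{The cost of unknown dynamics}

It remains to prove the lower bound $\lambda^2\bar m^2k/N$. We may assume $\bar m\ge24$, since otherwise the previous bound suffices. Put $b=12/\bar m\le1/2$ and $\eta^2=k/(8Nb)$. The condition on $N$ gives $\eta\le b$.

The states are $1,\dots,k$ and two further states, $+$ and $-$. The actions are $a=\pm1$, and $\omega\in\{\pm1\}^k$.
\begin{itemize}
\item From $+$ or $-$, the chain stays put with probability $1-b$. Otherwise it moves to a uniformly chosen $i\in\{1,\dots,k\}$.
\item From $(i,a)$, it moves to $\pm$ with probability $(1\pm\eta a\omega_i)/2$.
\item The policy is $(1/4,3/4)$ at the state $-$ and uniform elsewhere.
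\end{itemize}
The induced state chain does not depend on $\omega$. Its stationary law gives mass $b/(k(1+b))$ to each $i$ and mass $1/(2(1+b))$ to each of $\pm$. From every state, it is at $+$ after two steps with probability at least $b/2$. For $t\ge\tau\ge24$, the distance of the joint chain from stationarity is therefore at most
\[
(1-b/2)^{\lfloor(t-1)/2\rfloor}\le e^{-bt/8}\le4^{-t/\tau}.
\]
So Assumption~\ref{as:mix} holds.

Write $f(\pm)=f_0\pm\phi$ and $\mathcal I^*r^\star(\pm)=r_0\pm\Delta$. Here $\Delta/\lambda\approx-0.065$ is a numerical constant. Put $\chi=1-\gamma(1-b)$, which lies in $[b,2b]$ because $1-\gamma\le b$. Up to an additive term not involving $f$, the quantity $(1+b)\|r^\star+\mathcal Mf\|_{\rho^\star}^2$ equals
\[
\Big(r_0+\chi f_0-\frac{\gamma b}k\sum_if(i)\Big)^2+\frac bk\sum_i\big(f(i)-\gamma f_0-\lambda\log2\big)^2+(\Delta+\chi\phi)^2+b\gamma^2\eta^2\phi^2 .
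\]
Since $\chi>\gamma^2b$, the first two terms can be made zero simultaneously. The minimizer therefore has
\[
\phi=-\frac{\chi\Delta}{\chi^2+b\gamma^2\eta^2},\qquad\frac{|\Delta|}{4b}\le|\phi|\le\frac{|\Delta|}b,\qquad\RLS(i,a)=-\gamma\eta\phi\,a\omega_i .
\]
At the states $\pm$, we have $\RLS=r^\star-\mathcal I^*r^\star\pm(\Delta+\chi\phi)$, with $|\Delta+\chi\phi|\le|\Delta|$. Hence $|r^\star|,|\RLS|\le2\lambda$, and all these models belong to $\mathfrak T(k,\tau)$.

Changing $\omega_i$ alters only the transitions out of state $i$. By the chain rule, the KL divergence between neighboring trajectory laws is at most
\[
\frac{Nb}k\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4Nb\eta^2}k=\frac12 .
\]
Guess $\omega_i$ by least distance at state $i$. A wrong guess costs at least $c(b/k)\gamma^2\eta^2\phi^2$. Since $\gamma\ge23/24$, Pinsker's inequality and Assouad's lemma give risk $\gtrsim b\eta^2\phi^2\asymp\lambda^2\bar m^2k/N$.\qed

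\section{Proof of Theorem \ref{thm:sieve}}\label{app:sieve}

For $r,R,f$ as in \eqref{eq:R}, we have $\|R\|_{\rho^\star}\le\|r\|_{\rho^\star}$ and $\|f\|_{d_{\pi^\star}}\le H\|r\|_{\rho^\star}$. Put $w=\MK f$ and $z=\gamma\MK^*R$. By (b) and the Minkowski and Cauchy--Schwarz inequalities, as in the proof of \cite[Lemma 5.3]{BNRS}, the H\"older norms of $w(\cdot,a)$ and $z$ are at most $L_\kappa H\|r\|_{\rho^\star}$. The normal equation $\mathcal I^*R=z$ gives
\begin{equation}\label{eq:rep}
f=z-\mathcal I^*(r-\gamma w),\qquad R=r-\gamma w+\mathcal If .
\end{equation}
If $Q^\star$ is H\"older, then so are $r^\star$ and $\pi^\star$. Applying \eqref{eq:rep} with $r=r^\star$ proves (ii).

For (i), constants may depend on $\gamma,L_\kappa,C_{\mathcal V}$. We use two results of \cite{BNRS}. By their Proposition A.3,
\[
\|\lambda\log\pi-r^\star\|_{\rho^\star}^2\le\lambda^2C_\alpha\mathcal K(\pi)\qquad\text{for all }\pi\in\mathcal F.
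\]
By their Theorem 4.5, $\mathcal K(\widehat\pi)\lesssim\Delta(\mathcal F)+C_\alpha\tau(\mathfrak D+x)/N$ with high probability.

Let $\bar\pi$ attain $\Delta(\mathcal F)$, and take $r=\lambda\log\bar\pi$ in \eqref{eq:R}. Then $|r|\le\lambda C_\alpha$ and $\|R-\RLS\|_{\rho^\star}^2\le\lambda^2C_\alpha\Delta(\mathcal F)$. By \eqref{eq:rep}, $R$ and $f$ are bounded by $C\lambda C_\alpha$.

Let $\pi$ range over $\mathcal F$. Let $w'(\cdot,a)$ and $z'$ range over the members of $\mathcal V_p$ with uniform norm at most $(1+C_{\mathcal V})L_\kappa H\lambda C_\alpha$. Define $\Theta$ as the set of pairs $(y+\mathcal If',f'/m)$, where
\[
y=\lambda\log\pi-\gamma w',\qquad f'=z'-\sum_a\pi(a\mid\cdot)\,y(\cdot,a).
\]
These pairs are bounded by $B=C\lambda C_\alpha$. In the uniform norm they are $C$-Lipschitz in $(w',z')$. They are also $CB/\alpha$-Lipschitz in $\pi$, because $|\mathsf A|\le1/\alpha$. The unit ball of any $p$-dimensional normed space has an $s$-net of size at most $(1+2/s)^p$. Together with (a), this shows that Assumption~\ref{as:class} holds with $\varepsilon^2=C\mathfrak D/N$.

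Choose $\pi=\bar\pi$, and let $w',z'$ be the approximants of $w,z$ given by (c). By \eqref{eq:rep}, the resulting pair differs from $(R,f/m)$ at a state $s$ by at most
\[
CB\big(p^{-\beta/d}+\|\bar\pi(\cdot\mid s)-\pi^\star(\cdot\mid s)\|_{\mathrm{TV}}\big).
\]
By Pinsker's inequality, its squared $L_2(\rho^\star)$ error is at most $CB^2(p^{-2\beta/d}+\Delta(\mathcal F))$. Apply Lemma~\ref{lem:compare} to these two error functions and to the class $\{\lambda\log\pi-r:\pi\in\mathcal F\}$. With high probability,
\[
\mathcal E\lesssim B^2\big[\Delta(\mathcal F)+p^{-2\beta/d}+\tau(\mathfrak D+x)/N\big].
\]
Theorem~\ref{thm:oracle}(ii) and the triangle inequality complete the proof.\qed

\end{document}
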